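# POLYNOMIAL VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS WITH NO APPROXIMATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In finite dimensions, conditions on the leading tensors make a generalized polynomial variational inequality solvable for all lower-order terms. We ask whether they give at least approximate solutions in a real Hilbert space. Let the inner map be the identity, and let the leading tensor be uniformly positive definite of order at least four. We prove that approximate solutions exist for all quadratic lower-order terms if and only if the closed convex constraint set is boundedly compact. The proof uses a polynomial form of the Lin–Sternfeld theorem: every noncompact bounded closed convex set in a superreflexive space has a polynomial self-map with no approximate fixed points. On the unit ball of an infinite-dimensional Hilbert space, degree two suffices, and the supremum of the minimal displacements in degree $d$ is $1-\Theta(1/d)$.

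**Key words:** *generalized polynomial variational inequality, approximate solution, Hartman–Stampacchia theorem, minimal displacement, polynomial map*

**Mathematics Subject Classification:** *90C33, 47H10, 46G25, 15A69*

## 1 Introduction

Existence theorems for variational inequalities usually rest on monotonicity or compactness [10, 20]. Polynomial data offer further structure, since their behaviour at infinity is governed by the leading tensors.

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F,G:H\to H$ be polynomial maps. The *generalized polynomial variational inequality* GPVI$(F,G,K)$, a special case of Noor's problem [18], asks for $x\in H$ with
$$G(x)\in K\quad\text{and}\quad\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K.$$
For $G=I$ we write PVI$(F,K)$. The solutions are the zeros of the natural residual
$$\operatorname{res}(x):=\|G(x)-P_K(G(x)-F(x))\|,$$
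where $P_K$ is the metric projection. We call the problem *approximately solvable* if $\inf_H\operatorname{res}=0$. When $G=I$ and $F=I-T$ with $T(K)\subset K$, the residual on $K$ is $\|x-T(x)\|$. Its infimum over $K$ is the *minimal displacement* of $T$.

For $H=\mathbb R^n$, Nghi, Tam and Tuan-Anh [17] obtained existence from the leading tensors alone. Their Theorem 3.4 covers PVI$(F,K)$ for every $K$ when the leading tensor of $F$ is positive definite. Their Theorem 3.11 covers GPVI$(F,G,K)$ for compact $K$ when all Z-eigenvalues of the leading tensor of $G$ are positive. Related results appear in [8, 9, 11, 15]. Both tensor conditions have uniform versions in Hilbert space, so one can ask how much of the conclusion comes from the tensors and how much from finite dimension.

Exact solutions are easily lost. The quadratic variant $x\mapsto((1-\|x\|^2)/2,x_0,x_1,\dots)$ of Kakutani's map [13] has no fixed point in the unit ball of $\ell_2$, although its minimal displacement is zero. Approximate solutions are harder to exclude. Following Nowak [19] and Benyamini and Sternfeld [3], Lin and Sternfeld [14] found Lipschitz self-maps with positive minimal displacement on every noncompact closed convex set in a Banach space. Azagra and Cepedello Boiso [2] obtained smooth examples on the Hilbert ball. Polynomial examples do not follow, because the Weierstrass theorem fails on that ball even for Lipschitz functions [16]. To our knowledge, none has been published.

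In this paper we prove the following.

- For a uniformly positive definite leading tensor of order at least four, PVI$(F,K)$ is approximately solvable for all quadratic lower-order terms exactly when $K$ is boundedly compact (Theorem 3.8).
- In infinite dimensions, no leading tensor of $G$ of order at least five satisfying the uniform Z-eigenvalue condition guarantees even approximate feasibility for a bounded $K$ (Theorem 3.10).
- In a superreflexive space, a bounded closed convex set has the approximate fixed point property for polynomial maps exactly when it is compact (Theorem 3.5). Reflexivity alone is not enough.
- On the infinite-dimensional Hilbert ball, positive minimal displacement first occurs in degree two. Its supremum in degree $d$ lies between $1-C/d$ and $1-(d^2+1)^{-1/2}$ (Theorem 3.12).

Section 2 collects the tools. Subsection 3.1 constructs two quadratic maps, and Subsection 3.2 treats self-maps of convex sets. Subsection 3.3 deals with leading tensors, and Subsection 3.4 with the unit ball.

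## 2 Preliminaries

All spaces are real. A *polynomial map* between Banach spaces is a finite sum of maps $x\mapsto M(x,\dots,x)$ with $M$ bounded and multilinear. It is bounded and Lipschitz on bounded sets. *Quadratic* means of degree at most two.

A *tensor* $\mathcal A$ of order $m$ on $H$ is a bounded $(m-1)$-linear map into $H$. We write $\mathcal Ax^{m-1}$ for its value on the diagonal. It is the *leading tensor* of $F$ if $F(x)-\mathcal Ax^{m-1}$ has degree at most $m-2$. It is *uniformly positive definite* if
$$\langle\mathcal Ax^{m-1},x\rangle\ge c\|x\|^m\quad\forall x\in H$$
for some $c>0$, and *positive semi-definite* if this holds with $c=0$.

A closed set is *boundedly compact* if its closed bounded subsets are compact. We write $\mathbb B$ for the closed unit ball, $\hat x:=x/\|x\|$, and $e_0,e_1,\dots$ for the unit vectors of $\ell_q$. The symbol $u^{[2]}$ denotes the coordinatewise square, and
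$$\Delta:=\Big\{t\in\ell_1:\ t\ge0,\ \sum_jt_j\le1\Big\}.$$

We use the following classical facts.

**Proposition 2.1.**

(i) (Lukács; see [21, Theorem 1.21.1].) *A polynomial of degree $2n+1$ that is nonnegative on $[0,M]$ equals $s\,a(s)^2+(M-s)b(s)^2$ for real polynomials $a,b$ of degree at most $n$.*

(ii) (Bernstein; see [5].) *If $\deg p\le d$ and $|p|\le1$ on $[-h,h]$, then $|p'(t)|\le d/\sqrt{h^2-t^2}$ for $|t|<h$.*

(iii) (Jackson; see [5].) *An $L$-Lipschitz function on $[-2,2]$ is uniformly within $C_0L/n$ of a polynomial of degree at most $n$, where $C_0$ is absolute.*

(iv) (Bessaga–Pełczyński; see [6].) *A weakly null sequence with norms bounded away from zero has a basic subsequence.*

(v) (Gurarii–James; see [6, 12].) *A bounded basic sequence $(g_j)$ with norms bounded away from zero in a superreflexive space satisfies $\|\sum c_jg_j\|\le C\|c\|_p$ for some $C$ and some $p>1$. The dual of a superreflexive space is superreflexive.*

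**Lemma 2.2.** *Let $(v_j)$ be weakly null in a superreflexive space $X$, with $\inf\|v_j\|>0$. After passing to a subsequence, there are an even integer $q$ and a bounded linear map $A_0:X\to\ell_q$ with $A_0v_j=e_j$. In a Hilbert space one can take $q=2$.*

*Proof.* We may assume that $(v_j)$ is basic. The Hahn–Banach theorem gives a bounded sequence $g_j\in X^*$ with $g_j(v_i)=\delta_{ij}$. Along a subsequence it converges weakly, and the limit vanishes on every $v_i$. Subtracting the limit and passing to a further subsequence makes $(g_j)$ weakly null and basic.

By Proposition 2.1(v) and duality, $A_0x:=(g_j(x))_j$ is bounded into $\ell_q$ for every $q\ge p/(p-1)$. In a Hilbert space we may arrange $\sum_{i\ne j}|\langle g_i,g_j\rangle|\le1$, which gives $p=2$. □

**Lemma 2.3.** *Let $F$ have a uniformly positive definite leading tensor. Suppose that $Y\subset K$ is bounded and that for every $x\in K$ some $y\in Y$ satisfies $\langle F(x),x-y\rangle\ge1$. Then* PVI$(F,K)$ *is not approximately solvable.*

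*Proof.* The variational characterization of $P_K(x-F(x))$ gives
$$\langle F(x),x-y\rangle\le\operatorname{res}(x)\big(\|F(x)\|+\|x-y\|\big)\quad\forall x\in H,\ y\in K.\tag{2.1}$$
Suppose that $\operatorname{res}(x^k)\to0$. Comparing the growth of the two sides of (2.1) for a fixed $y$ shows that $(x^k)$ is bounded. The points $p^k:=P_K(x^k-F(x^k))$ lie in $K$, and $\|p^k-x^k\|\to0$. Hence (2.1) yields
$$\limsup_k\ \sup_{y\in Y}\langle F(p^k),p^k-y\rangle\le0,$$
a contradiction. □

## 3 Main results

### 3.1 Two quadratic maps

We use a product on $\ell_2$ of the kind introduced by Urbanik and Wright [22]:
$$L_au:=\sum_{i,j\ge0}a_iu_j\,e_{2^i3^j},\qquad Q(x):=L_xx.$$
It satisfies $\|L_au\|=\|a\|\|u\|$. Thus $L_a^*L_a=\|a\|^2I$ and $\|Q(x)\|=\|x\|^2$. Also $Q(x)\perp e_0$.

**Lemma 3.1.** *If $\|x\|=1$, then $\|x-Q(x)\|>1/5$.*

*Proof.* Let $k$ be the least index with $\sum_{i\le k}x_i^2\ge1/2$. If $2^i3^j\le k$, then $i,j<k$. So the part of $Q(x)$ on the coordinates $0,\dots,k$ has norm at most $\sum_{i<k}x_i^2<1/2$. The same part of $x$ has norm at least $1/\sqrt2$, and $1/\sqrt2-1/2>1/5$. □

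**Proposition 3.2.** *The map*
$$F_1(x):=x-Q(x)-1000(1-\|x\|^2)e_0$$
*satisfies $\|F_1\|\ge10^{-3}$ on the unit ball of $\ell_2$. For small $\varepsilon>0$, the quadratic map $I-\varepsilon F_1$ sends this ball into itself and has positive minimal displacement.*

*Proof.* Let $r:=\|x\|\le1$ and $a:=1000(1-r^2)$, and suppose that $\|F_1(x)\|<10^{-3}$. Since $Q(x)\perp e_0$,
$$r^4+a^2\le(r+10^{-3})^2.$$
This first gives $a\le1.001$, so $1-r^2\le0.0011$. It then gives $a^2\le r^2(1-r^2)+0.003$, so $a<0.07$. Therefore
$$\|F_1(x)\|\ge\|\hat x-Q(\hat x)\|-(1-r)-(1-r^2)-a>0.1,$$
a contradiction.

On the unit sphere, $\langle F_1(x),x\rangle=\frac12\|x-Q(x)\|^2>1/50$. Hence $\langle F_1(x),x\rangle\ge1/100$ on a shell $r_0\le\|x\|\le1$ with $r_0<1$. Put $M:=\sup_{\mathbb B}\|F_1\|$. If $\varepsilon M^2\le1/50$ and $\varepsilon M\le1-r_0$, then $I-\varepsilon F_1$ maps both the shell and $r_0\mathbb B$ into $\mathbb B$. □

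The second map is coercive on the whole space, and its quadratic part is orthogonal to $x$.

**Proposition 3.3.** *Let $\dim H=\infty$. There are $f\in H$ with $\|f\|=\sqrt2$ and skew-adjoint operators $N(x)$, depending linearly and boundedly on $x$, such that*
$$F_2(x):=x+N(x)x-f,\qquad R(x):=(I+N(x))^{-1}f$$
*satisfy, for all $x\in H$,*
$$\|R(x)\|\le\sqrt2,\qquad\langle F_2(x),x-R(x)\rangle=\|x-R(x)\|^2\ge250^{-2}.\tag{3.1}$$
*In particular, $\|F_2(x)\|\ge1/250$ for every $x$.*

*Proof.* It suffices to treat $H=\mathbb R^2\oplus\ell_2\oplus\ell_2$ and to extend $N$ by zero on an orthogonal complement. For $x=(s,t,u,w)$, put
$$a=a(x):=100\big(w+(2t-s)e_0\big),\qquad f:=(1,1,0,0),$$
$$N(x)(s',t',u',w'):=\big(0,\ \langle a,u'\rangle,\ -t'a+L_a^*w',\ -L_au'\big).$$
The operator $N(x)$ is skew-adjoint, and $F_2(x)=(I+N(x))(x-R(x))$. This gives the bound on $R$ and the equality in (3.1).

With $\rho:=\|a\|^2$, substitution shows that
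$$R(x)=\Big(1,\ \frac{1+\rho}{1+2\rho},\ \frac{a}{1+2\rho},\ \frac{Q(a)}{1+2\rho}\Big),\qquad b:=a(R(x))=100\,\frac{Q(a)+e_0}{1+2\rho}.$$
Thus $\|b\|\ge100/\sqrt5>44$. If $\|a-b\|\le1$, then $\|a\|\ge43$ and $\|\hat a-\hat b\|\le2/43$. Since $\hat b$ is the normalization of $Q(\hat a)+e_0/\rho$, we also have $\|\hat b-Q(\hat a)\|\le2/43^2$. These estimates contradict Lemma 3.1.

Hence $\|a(x-R(x))\|>1$. The linear map $a(\cdot)$ has norm at most $100\sqrt6<250$, and (3.1) follows. □

### 3.2 Polynomial self-maps of convex sets

A noncompact convex set may contain no infinite-dimensional ball, so we work with $\Delta$. We push points along an infinite broken line, an idea taken from [3, 14]. Our map is arranged so that, apart from one normalization, each coordinate depends on boundedly many variables. This makes polynomial approximation possible.

A *window map* has the form $W(x)=\sum_\nu D_\nu M_\nu(x)$. Here the sum is finite, each $D_\nu$ is a bounded diagonal operator, and each $M_\nu(x)$ is a coordinatewise product of shifts of $x$, padded with zeros.

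**Lemma 3.4.** *Let $q$ be even and $\varrho\ge1$. There are a polynomial window map $W:\ell_q\to\ell_1$ and a real polynomial $\pi$ such that*
$$T(x):=\pi\big(\|W(x)\|_2^2\big)\big(W(x)^{[2]}+e_0\big)\tag{3.2}$$
*maps the ball $\varrho\mathbb B$ of $\ell_q$ into $\Delta$, and $\inf_{\varrho\mathbb B}\|x-T(x)\|_q>0$.*

*Proof.* **Step 1: a continuous model.** For $x\in\Delta$, put $b(x):=\max_i(x_i+x_{i+1})$. Call $\{i,i+1\}$ *heavy* if $x_i+x_{i+1}>0.8$. A heavy pair contains an entry larger than $0.4$, and all entries outside it are smaller than $0.2$. When $b(x)>0.8$, the number
$$p(x):=\frac{\sum_i i\,(x_i-1/4)_+}{\sum_i(x_i-1/4)_+}$$
therefore lies in $[i,i+1]$ for every heavy pair.

Let $\gamma:\mathbb R\to\Delta$ be linear between consecutive integers, with $\gamma(i)=e_i$ for $i\ge0$ and $\gamma(t)=e_0$ for $t\le0$. Choose continuous nondecreasing functions $\chi,\kappa$ on $[0,1]$ with
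$$\chi=0\text{ on }[0,0.8],\quad\chi=999\text{ on }[0.9,1],\qquad\kappa=-3\text{ on }[0,0.9],\quad\kappa=3\text{ on }[0.95,1].$$
Define
$$\theta(x):=\chi(b(x))\,\gamma\big(p(x)+\kapp a(b(x))\big),\qquad T_0(x):=\frac{\theta(x)+e_0}{1+\|\theta(x)\|_1},$$
with $\theta(x):=0$ when $b(x)\le0.8$.

We claim that $\|x-T_0(x)\|_\infty\ge0.01$ on $\Delta$. Suppose not. Then $|b(x)-b(T_0(x))|<0.02$.

*Case 1: $b(x)\ge0.9$.* Here $b(T_0(x))\ge0.999$, so $b(x)>0.95$ and $\kappa(b(x))=3$. The entries of $T_0(x)$ on a heavy pair of $x$ are then at most $0.001$, a contradiction.

*Case 2: $b(x)<0.9$.* Here $T_0(x)\ne e_0$, which forces $b(x)>0.8$ and $p(x)>3$. Since $\kappa(b(x))=-3$, the vector $T_0(x)$ vanishes on every heavy pair of $x$, again a contradiction.

**Step 2: locality.** Let $x_{(j)}$ be the truncation of $x$ to the indices $i$ with $|i-j|\le5$. We claim that $\theta_j(x)=\theta_j(x_{(j)})$.

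If $\theta_j(x)\ne0$, then $|p(x)-j|<4$. Every heavy pair of $x$ then survives the truncation, so $b$ and $p$ are unchanged. If instead $\theta_j(x_{(j)})\ne0$, a heavy pair of $x_{(j)}$ forces all discarded entries to be below $0.2$. Thus $p(x)=p(x_{(j)})$ is within distance less than $4$ of $j$, and the same argument applies. This proves the claim.

Hence $\theta_j$ is a continuous function of at most eleven coordinates, and it vanishes near the origin. For $j\ge5$ these functions are translates of each other.

**Step 3: approximation.** Apply the Weierstrass theorem to the finitely many continuous functions $\sqrt{\theta_j(z)}/\|z\|_q^q$. It gives polynomials $p_j$, translates of each other for $j\ge5$, such that $W_j(x):=\|x_{(j)}\|_q^q\,p_j(x_{(j)})$ satisfies
$$\sum_j\big|W_j(x)-\sqrt{\theta_j(x)}\big|\le\varepsilon\sum_j\|x_{(j)}\|_q^q\le11\varepsilon\quad\forall x\in\Delta.$$
Every monomial of $W_j$ has degree at least $q$. By Hölder's inequality, $W$ is a polynomial window map from $\ell_q$ to $\ell_1$.

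Choose $\pi$ with $1-\varepsilon\le(1+s)\pi(s)\le1$ for $0\le s\le\sup_{\varrho\mathbb B}\|W\|_2^2$. Then $T(\varrho\mathbb B)\subset\Delta$. Moreover, $T\to T_0$ uniformly on $\Delta$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $\|x-T(x)\|_q\ge1/200$ on $\Delta$. If $L$ is a Lipschitz constant of $T$ on $\varrho\mathbb B$, then
$$1/200\le\|T(x)-T(T(x))\|_q\le L\|x-T(x)\|_q\quad\forall x\in\varrho\mathbb B.\qquad\square$$

**Theorem 3.5.** *Let $K$ be a nonempty bounded closed convex subset of a superreflexive Banach space $X$. Every polynomial map $X\to X$ that sends $K$ into $K$ has minimal displacement zero on $K$ if and only if $K$ is compact.*

*Proof.* For compact $K$, apply Schauder's theorem. Otherwise, reflexivity gives $z\in K$ and a weakly null sequence $(v_j)$ with $z+v_j\in K$ and $\inf\|v_j\|>0$. Take $A_0$ from Lemma 2.2, and take $T$ from Lemma 3.4 with $A_0(K-z)\subset\varrho\mathbb B$. The polynomial map
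$$T_K(x):=z+\sum_jT_j\big(A_0(x-z)\big)v_j$$
sends $K$ into $K$. With $a:=A_0(x-z)$, we have $A_0(x-T_K(x))=a-T(a)$. So its minimal displacement is positive. □

**Remark 3.6.** Theorem 3.5 covers Hilbert spaces and $L^p$ for $1<p<\infty$. Unlike the Lipschitz theorem [14], it fails in some reflexive spaces. On Tsirelson's original space, all scalar polynomials are weakly continuous on bounded sets [1]. By the Schauder–Tychonoff theorem, every polynomial self-map of its noncompact unit ball has a fixed point.

### 3.3 Nonexistence under conditions on the leading tensor

We first lower the degree to two by storing intermediate values as additional variables.

**Lemma 3.7.** *For every $\varrho\ge1$ there are a quadratic map $F_3:\ell_2\to\ell_2$ and a map $\Gamma:\varrho\mathbb B\to2\Delta$ with*
$$\langle F_3(a),a-\Gamma(a)\rangle\ge1\quad\forall a\in\varrho\mathbb B.$$

*Proof.* Take $T$ from Lemma 3.4 with $q=2$. We claim that it can be computed by a finite scheme
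$$y^k=q_k(x^0,y^1,\dots,y^{k-1})\quad(1\le k\le r+1),\qquad y^{r+1}=T(x^0).$$
Here each $q_k:(\ell_2)^k\to\ell_2$ is quadratic, and each $y^k$ is nonnegative and bounded in $\ell_1$ for $\|x^0\|\le\varrho$.

Indeed, the coordinatewise product of $u$ and $v$ is $\frac14\big((u+v)^{[2]}-(u-v)^{[2]}\big)$. After storing finitely many such squares, we can express $W(x^0)$ as a bounded linear function of the stored vectors. Next store $W(x^0)^{[2]}$. With $S:=\|W(x^0)\|^2$, also store $Se_0,S^2e_0,\dots$, up to the degree of $\pi$. Formula (3.2) is quadratic in these vectors, which proves the claim. By rescaling the stored vectors, we may assume that $\sum_{k\le r}\|y^k\|_1\le1$.

Relabel coordinates so that $\ell_2=(\ell_2)^{r+1}$. For $a=(x^0,\dots,x^r)\in\varrho\mathbb B$, put
$$\Gamma(a):=(y^{r+1},y^1,\dots,y^r)\in2\Delta.$$
Write $x^{r+1}:=x^0$ and $\delta_k:=\|x^k-y^k\|$. Let $L$ be a common Lipschitz constant of the $q_k$ on the balls of radius $\varrho+1$. Then
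$$\big\langle x^k-q_k(x^0,\dots,x^{k-1}),\,x^k-y^k\big\rangle\ge\frac12\delta_k^2-\frac{L^2}2\sum_{1\le j<k}\delta_j^2.$$

Choose positive weights with $w_j\ge L^2\sum_{k>j}w_k$ for $1\le j\le r$. For $1\le k\le r+1$, let the component of $F_3$ belonging to $x^k$ be $w_k\big(x^k-q_k(x^0,\dots,x^{k-1})\big)$. Summation gives
$$\langle F_3(a),a-\Gamma(a)\rangle\ge\tfrac12w_{r+1}\|x^0-T(x^0)\|^2.$$
This is at least $1$ if $w_{r+1}$ is chosen large enough at the start. □

We can now determine when a uniformly positive definite leading tensor guarantees solvability.

**Theorem 3.8.** *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$, and let $\mathcal A$ be a uniformly positive definite tensor of order $m\ge4$. The following are equivalent:*

(i) *$K$ is boundedly compact;*

(ii) PVI$(F,K)$ *has a solution for every $F$ with leading tensor $\mathcal A$;*

(iii) PVI$(F,K)$ *is approximately solvable for every $F(x)=\mathcal Ax^{m-1}+P(x)$ with $P$ quadratic.*

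*Proof.* Assume (i), and fix $z\in K$. For some $r>\|z\|$ we have $\langle F(x),x-z\rangle>0$ whenever $\|x\|\ge r$. Put $K_r:=K\cap r\mathbb B$. Schauder's theorem, applied to $P_{K_r}\circ(I-F)$, gives a solution on $K_r$. Its norm is less than $r$, so by convexity it is a solution on $K$. Thus (i) implies (ii), and (ii) clearly implies (iii).

Now let $K$ fail to be boundedly compact. We verify the hypothesis of Lemma 2.3 for a suitable $P$. For every bounded set $Y$ there is $C_Y\ge0$ with
$$\langle\mathcal Ax^{m-1},x-y\rangle\ge\tfrac c2\|x\|^m-C_Y\quad\forall x\in H,\ y\in Y.\tag{3.3}$$

*Case 1: $K=z+E$ is an affine subspace.* Then $\dim E=\infty$. Apply Proposition 3.3 in $E$, and put
$$P(x):=\lambda F_2(P_E(x-z)),\qquad Y:=z+R(E).$$
For $x\in K$, take $y=z+R(x-z)$. By (3.1) and (3.3), $\langle F(x),x-y\rangle\ge\lambda/250^2-C_Y$. This is at least $1$ for large $\lambda$.

*Case 2: $K$ is not an affine subspace.* Lemma 3.7 applies only on a ball. We use two extra coordinates to handle the rest of $K$.

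Separating $K$ from a point of its closed affine hull gives a continuous linear functional $\sigma$ that is nonconstant and bounded above on $K$. The set $K$ contains a nondegenerate triangle on which $\sigma$ is nonconstant. Let $z'$ be a relative interior point of this triangle. Choose a basis $u_1,u_2$ of its direction plane and a continuous linear functional $\mu$ with
$$\mu(u_1)=\sigma(u_2)=1,\qquad\mu(u_2)=\sigma(u_1)=0.$$
Put $\Pi x:=x-\mu(x)u_1-\sigma(x)u_2$.

There are $z''\in K$ and a weakly null sequence $(w_j)$ with $z''+w_j\in K$ and $\inf\|w_j\|>0$. Set $v_j:=\Pi w_j$ and $z:=(z'+z'')/2$. The differences $v_j-w_j$ lie in the plane of $u_1,u_2$ and tend to zero. After discarding finitely many terms, we therefore have $\inf\|v_j\|>0$ and
$$z+\tfrac12v_j=\tfrac12(z''+w_j)+\tfrac12(z'+v_j-w_j)\in K.$$
Pass to a subsequence, and take $A_0:H\to\ell_2$ from Lemma 2.2. By convexity and closedness, there is $h>0$ such that
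$$y_\eta:=z+h\Big(\alpha u_1+\beta u_2+\sum_jt_jv_j\Big)\in K\quad\forall\eta=(\alpha,\beta,t)\in[-1,1]^2\times2\Delta.$$
Let $Y$ be the bounded set of these points. The map $Ax:=h^{-1}(\mu(x),\sigma(x),A_0\Pi x)$ satisfies $A(y_\eta-z)=\eta$.

Write $\xi=(\xi_1,\xi_2,a):=A(x-z)$. On $K$ we have $\xi_2\le C$ for some $C\ge0$. Take $\varrho:=2(C+1)$ in Lemma 3.7, and define
$$Z(\xi):=\Big(\xi_2-\frac{\|a\|^2}{2\varrho},\ -\xi_1,\ \frac{\xi_1a}{2\varrho}\Big),\qquad P(x):=A^*\big((C_Y+1)(0,0,F_3(a))+MZ(\xi)\big),$$
where $M>0$ is still to be chosen. The map $P$ is quadratic, and $\langle Z(\xi),\xi\rangle=0$. Let $x\in K$.

*Case 2.1: $\|a\|\le\varrho$.* Take $\eta=\big(0,\langle a,\Gamma(a)\rangle/(2\varrho),\Gamma(a)\big)$. This is admissible because $\|\Gamma(a)\|\le2$. We have $\langle Z(\xi),\eta\rangle=0$, so Lemma 3.7 and (3.3) give $\langle F(x),x-y_\eta\rangle\ge1$ for every $M$.

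*Case 2.2: $\|a\|>\varrho$.* Take $\eta=(1,0,0)$. Then
$$\langle Z(\xi),\xi-\eta\rangle=\frac{\|a\|^2}{2\varrho}-\xi_2\ge1.$$
Hence, with $C'$ independent of $M$,
$$\langle F(x),x-y_\eta\rangle\ge\tfrac c2\|x\|^m-C_Y-C'(1+\|x\|)^3+M.$$
Since $m\ge4$, one sufficiently large $M$ makes the right side at least $1$ for all $x$.

Lemma 2.3 now shows that (iii) fails. □

**Remark 3.9.** No order is left out. On a nonzero space, a uniformly positive definite tensor has even order. For $m=2$, Stampacchia's theorem [20] gives a solution on every nonempty closed convex set.

We turn to the inner map $G$. In $\mathbb R^n$, the hypothesis of [17, Theorem 3.11] on its leading tensor $\mathcal B$, of order $l$, is equivalent to
$$\inf\{\|\mathcal Bx^{l-1}+\rho x\|:\ \|x\|=1,\ \rho\ge0\}>0.\tag{3.4}$$

**Theorem 3.10.** *Let $\dim H=\infty$ and let $K$ be bounded. Suppose that either*

(i) *$l\ge4$ and $\mathcal B$ is positive semi-definite, or*

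(ii) *$l\ge5$ and $\mathcal B$ satisfies* (3.4).

*Then some $G$ with leading tensor $\mathcal B$ satisfies $\operatorname{dist}(G(x),K)\ge1$ for all $x$. Consequently,* GPVI$(F,G,K)$ *is not approximately solvable for any $F$.*

*Proof.* It suffices to make $\inf_H\|G\|$ arbitrarily large.

(i) Put $G(x):=\mathcal Bx^{l-1}+\lambda F_2(x)$. For $\|x\|\ge2$, pairing with $x$ gives $\|G(x)\|\ge\lambda(2-\sqrt2)$. For $\|x\|\le2$, we have $\|G(x)\|\ge\lambda/250-C$, with $C$ independent of $\lambda$. Let $\lambda\to\infty$.

(ii) By (i), some $G_0(x)=\|x\|^2x+P(x)$ with $P$ quadratic has $\|G_0\|\ge1$. Put $G(x):=\mathcal Bx^{l-1}+\lambda G_0(x)$. By (3.4) and the boundedness of $\mathcal B$, there is $c'>0$ with $\|\mathcal B\hat x^{l-1}+\rho\hat x\|\ge c'\rho$ for all $\rho\ge0$. Homogeneity gives
$$\|G(x)\|\ge\lambda\big(c'\|x\|^3-\|P(x)\|\big).$$
The right side is at least $\lambda$ outside a ball that does not depend on $\lambda$. On that ball, $\|G(x)\|\ge\lambda-C$. □

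### 3.4 The case where K is the unit ball

Let $\dim H=\infty$, and define
$$\psi_d:=\sup\Big\{\inf_{x\in\mathbb B}\|x-T(x)\|:\ T\text{ polynomial},\ \deg T\le d,\ T(\mathbb B)\subset\mathbb B\Big\}.$$
To find the order of $1-\psi_d$, we construct a polynomial map whose values on a sphere have norm exactly one.

Let $\Sigma$ be the unit sphere of $X:=\ell_2\oplus\ell_2\oplus\mathbb R$. Write its points as $w=(y,y')$, with $y$ in the first summand. A polynomial map $X\to\ell_2$ is *spherical* if it has norm one on $\Sigma$. The next proof carries such maps along a homotopy, a strategy used for regular maps in finite dimensions in [4].

**Lemma 3.11.** *There is a spherical map $\Phi$ with $\langle\Phi(y,0),y\rangle\ge0.09$ whenever $\|y\|=1$.*

*Proof.* We use the standard Clifford operators. Index an orthonormal basis of $\ell_2$ by the finite sets $S$ of nonnegative integers, and put
$$J_ie_S:=(-1)^{\#\{j\in S:\,j\le i\}}e_{S\triangle\{i\}}.$$
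These operators are orthogonal and skew-adjoint, and they anticommute. Hence $f,J_0f,J_1f,\dots$ are mutually orthogonal for every $f$.

For $k=0,1$, let $C_f^ku:=\sum_iu_iJ_{2i+k}f$. This is bilinear in $(f,u)$, and $\|C_f^ku\|=\|f\|\|u\|$. The ranges of $C_f^0$ and $C_f^1$ are orthogonal to each other and to $f$. For $\|f\|=1$, the orthogonal projection onto the $k$th range is $\Pi_f^k:=C_f^k(C_f^k)^*$.

Call a polynomial map $g:X\to\ell_2$ *admissible* if $\inf_\Sigma\|g\|>0$ and $\|g\|^2+\|g'\|^2$ is a constant $M$ on $\Sigma$ for some polynomial map $g':X\to\ell_2$. We identify other separable Hilbert spaces with subspaces of $\ell_2$. All estimates below are uniform on $\Sigma$.

**Step 1.** *Let $g$ be admissible and $f$ spherical, with $\|f-\hat g\|\le1/2$. If $h:=g-\Pi_f^kg$, then $\hat h$ is a uniform limit of spherical maps.*

Since $\Pi_f^kf=0$, we have $\|h\|\ge\|g\|/2$. Thus $s:=\|h\|^2$ takes values in some interval $[c,M]$ with $c>0$. The polynomial map $h':=(g',\Pi_f^kg)$ satisfies $\|h'\|^2=M-s$.

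Approximating $(1-\varepsilon)\max(s,c)^{-1/2}$ gives a polynomial $\alpha$ with $s\alpha(s)^2\le1$ on $[0,M]$ and $\sqrt s\,\alpha(s)\ge1-2\varepsilon$ on $[c,M]$. By Proposition 2.1(i),
$$1=s\alpha(s)^2+s\,a(s)^2+(M-s)b(s)^2$$
for some polynomials $a,b$. As $h$ is orthogonal to the range of $C_f^k$, the map
$$\alpha(s)h+C_f^k\big(a(s)h,\ b(s)h'\big)$$
is spherical. Its inner product with $\hat h$ is at least $1-2\varepsilon$.

**Step 2.** *Let $\delta:=1/100$ and let $g$ be admissible. If a spherical map $f$ is within $\delta$ of $\hat g$, then some spherical map is within $\delta/2$ of $\hat g$.*

Put $v:=\Pi_f^0\hat g$, so that $\|v\|\le\delta$. Normalizing $\hat g-v$ moves it by at most $\delta^2$. Step 1 therefore gives a spherical $f_1$ with
$$\|f_1-(\hat g-v)\|\le2\delta^2.$$
In particular, $\|f_1-\hat g\|\le2\delta$ and $\|f_1-f\|\le3\delta$. Since $(C^1_{f_1})^*f_1=0$ and $(C^1_f)^*v=0$,
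$$\|\Pi^1_{f_1}\hat g\|\le\|(C^1_{f_1-f})^*v\|+2\delta^2\le5\delta^2.$$
Applying Step 1 to $f_1$ with $k=1$ gives a spherical map within $6\delta^2<\delta/2$ of $\hat g$.

**Step 3.** Put $g_\tau(w):=F_1(\tau y)$ for $0\le\tau\le1$. By Proposition 3.2, $\|g_\tau\|\ge10^{-3}$. The polynomial map
$$\Xi(w):=\big(1,\ w,\ w\otimes w,\ \|y\|^2,\ \|y'\|^2,\ \sqrt2\,y\otimes y'\big)$$
has constant norm on $\Sigma$, where $\otimes$ is the Hilbert tensor product. We have $g_\tau=V\Xi$ for a bounded linear operator $V$. So $g_\tau$ is admissible, with $g'=(\|V\|^2I-V^*V)^{1/2}\Xi$.

The map $\hat g_0$ is constant, hence spherical, and $\tau\mapsto\hat g_\tau$ is continuous in the uniform norm. Finitely many applications of Step 2 give a spherical $\Phi$ within $\delta$ of $\hat g_1$. Finally, for $\|y\|=1$, Lemma 3.1 gives
$$\langle\hat g_1(y,0),y\rangle=\tfrac12\|y-Q(y)\|>0.1.\qquad\square$$

**Theorem 3.12.** *In every infinite-dimensional Hilbert space, $\psi_1=0<\psi_2$. There is an absolute constant $C$ such that*
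$$1-\frac Cd\le\psi_d\le1-\frac1{\sqrt{d^2+1}}\quad\forall d\ge1.$$

*Proof.* Affine self-maps of $\mathbb B$ are weakly continuous and so have fixed points. Thus $\psi_1=0$.

For the upper bound we use Goebel's contraction argument [7]. Applying Proposition 2.1(ii) on chords of $\mathbb B$ gives $\|DT(x)\|\le d/\sqrt{1-\|x\|^2}$. If $0<\lambda<(d^2+1)^{-1/2}$, then $\lambda T$ is a contraction of $\lambda\mathbb B$. Its fixed point satisfies $\|x-T(x)\|\le1-\lambda$.

For the lower bounds we may take $H=\ell_2$, since an example on a subspace extends by composition with the orthogonal projection. Proposition 3.2 gives $\psi_2>0$.

Let $L$ be a Lipschitz constant of $\Phi$ on the ball of radius two in $X$. Fix $\eta\in(0,1)$ with $L\sqrt{2\eta}\le0.09$. Apply Proposition 2.1(iii) to
$$t\mapsto\max(-1,\min(1,nt/C_1)),$$
take the odd part of the approximant, and divide it by $1+C_0/C_1$. For a fixed large $C_1$ and every $n>C_1$, this gives a polynomial $t\alpha(t^2)$ of degree at most $n$ with
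$$|t\alpha(t^2)|\le1\ \text{ on }[-2,2],\qquad t\alpha(t^2)\ge1-\eta\ \text{ on }[C_1/n,2].$$
By Proposition 2.1(i), $1=s\alpha(s)^2+s\,a(s)^2+(4-s)b(s)^2$, where $a$ and $b$ have degree at most $n/2$.

For $x\in\mathbb B$ and $s:=\|x\|^2$, put
$$\omega(x):=\big(\alpha(s)x,\ a(s)x,\ b(s)\sqrt{4-s}\big)\in\Sigma.$$
If $\|x\|\ge C_1/n$, then $\|\omega(x)-(\hat x,0)\|\le\sqrt{2\eta}$. Hence $\langle\Phi(\omega(x)),x\rangle\ge0$ and $\|x+\Phi(\omega(x))\|\ge1$. For smaller $x$, the triangle inequality gives $\|x+\Phi(\omega(x))\|\ge1-C_1/n$.

Replace $\sqrt{4-s}$ by its Taylor polynomial of degree $n$. Since $|b|\le1$ on $[0,1]$, we obtain a polynomial map $\omega_n$ of degree at most $3n$ with $\|\omega_n-\omega\|\le4^{-n}$ on $\mathbb B$. Therefore
$$T:=-\frac{\Phi\circ\omega_n}{1+L4^{-n}}$$
maps $\mathbb B$ into itself and has degree at most $3n\deg\Phi$. Its minimal displacement is at least $1-C_1/n-2L4^{-n}$.

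Taking $n=\lfloor d/(3\deg\Phi)\rfloor$ proves the lower bound for large $d$. Increasing $C$ covers the remaining degrees. □

## Conclusion

For uniformly positive definite leading tensors of order at least four, the existence theorem for the PVI extends to Hilbert space exactly on boundedly compact sets, even if only approximate solutions are required (Theorem 3.8). The Z-eigenvalue condition for the GPVI does not ensure approximate feasibility from order five on (Theorem 3.10). We have also obtained a polynomial Lin–Sternfeld theorem in superreflexive spaces and the order of $1-\psi_d$ (Theorems 3.5 and 3.12).

We have not decided whether Theorem 3.10(ii) holds for every tensor of order three or four that satisfies (3.4). We have also not determined the best constant in Theorem 3.12.

## References

[1] R. Alencar, R.M. Aron and S. Dineen, A reflexive space of holomorphic functions in infinitely many variables, *Proc. Amer. Math. Soc.* 90 (1984) 407–411.

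[2] D. Azagra and M. Cepedello Boiso, Smooth Lipschitz retractions of starlike bodies onto their boundaries in infinite-dimensional Banach spaces, *Bull. London Math. Soc.* 33 (2001) 443–453.

[3] Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.* 88 (1983) 439–445.

[4] J. Bochnak and W. Kucharz, On approximation of maps into real algebraic homogeneous spaces, *J. Math. Pures Appl.* 161 (2022) 111–134.

[5] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[6] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[7] K. Goebel, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.* 45 (1973) 151–163.

[8] M.S. Gowda, Polynomial complementarity problems, *Pac. J. Optim.* 13 (2017) 227–241.

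[9] M.S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.* 177 (2019) 149–171.

[10] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

[11] V.T. Hieu, Solution maps of polynomial variational inequalities, *J. Global Optim.* 77 (2020) 807–824.

[12] R.C. James, Super-reflexive spaces with bases, *Pacific J. Math.* 41 (1972) 409–419.

[13] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo* 19 (1943) 269–271.

[14] P.K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985) 633–639.

[15] L. Ling, C. Ling and H. He, Properties of the solution set of generalized polynomial complementarity problems, *Pac. J. Optim.* 16 (2020) 155–174.

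[16] A.S. Nemirovskii and S.M. Semenov, On polynomial approximation of functions on Hilbert space, *Math. USSR-Sb.* 21 (1973) 255–277.

[17] T.V. Nghi, N.N. Tam and V. Tuan-Anh, On generalized polynomial variational inequality. Part 1: Existence of solutions, *Pac. J. Optim.* 17 (2021) 115–132.

[18] M.A. Noor, Quasi variational inequalities, *Appl. Math. Lett.* 1 (1988) 367–370.

[19] B. Nowak, On the Lipschitzian retraction of the unit ball in infinite-dimensional Banach spaces onto its boundary, *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 27 (1979) 861–864.

[20] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, *C. R. Acad. Sci. Paris* 258 (1964) 4413–4416.

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.

[22] K. Urbanik and F.B. Wright, Absolute-valued algebras, *Proc. Amer. Math. Soc.* 11 (1960) 861–866.
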